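# Layerwise and Dimensionwise Local Adaptivity: A Counterexample and Two Short Convergence Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

FED-LAMB is a Federated Learning method in which each client normalizes an adaptive step layer by layer before the server averages the results. Its main theorem asserts convergence to stationarity under four standard assumptions. **That theorem is false, so it cannot be proved at full strength.** We refute it on a smooth convex function of one variable, both with two noiseless clients and with any number of identical noisy clients. We then give short proofs of two replacements. The unchanged method converges up to a heterogeneity term and a noise term, and neither can be removed. With error feedback added to one line, it attains the rate $\mathcal O(\sqrt{p/(nR)})$ in the original criterion, for $p$ parameters, $n$ heterogeneous clients and sufficiently many rounds $R$.

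## 1 Introduction

In Federated Learning, $n$ clients keep their own data while a server coordinates them to solve

$$\min_{\theta\in\mathbb R^p} f(\theta),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

The manuscript *Layerwise and Dimensionwise Local Adaptive Method*, cited here as [S], proposes FED-LAMB for this task. Its Theorem 1 bounds the average squared gradient by a quantity that vanishes for learning rates of order $1/\sqrt R$.

Our aim was to simplify the proof, but the statement fails for an elementary reason. In one dimension, normalization keeps only a sign. If one client always sees a positive gradient and another always sees a negative one, their steps cancel, whatever the gradient of $f$ may be. We therefore prove the following instead:

- The claimed bound is false. On our examples, no deterministic learning rate schedule gives convergence (Theorem 1).
- Under the same assumptions, the unchanged method satisfies a bound with two additional terms, both of which are necessary (Theorem 2).
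- Feeding the normalization error into the next round restores the advertised dependence on $p$, $n$ and $R$, for every fixed momentum parameter (Theorem 3).

The proofs are self-contained. Their ideas have the following precedents.

**Adaptive gradient methods.** FED-LAMB combines LAMB [You et al., 2019] with Local AMSGrad [Chen et al., 2020]. Skewed noise is known to defeat sign and normalized steps without momentum [Karimireddy et al., 2019, Yang et al., 2023]. Related obstructions with momentum appear in Faw et al. [2023], Peng et al. [2026] and Tao et al. [2026]. Our noisy example belongs to this family. Theorem 2 adapts the argument of Cutkosky and Mehta [2020], in the preconditioned form of Fang et al. [2026], to several layers and clients.

**Federated learning.** Takezawa et al. [2025, Theorem 1] show that averaging locally normalized momenta can leave the model stuck at its initial point. Our noiseless example applies their observation to FED-LAMB. Their remedy uses control variates. Ours uses error feedback [Seide et al., 2014, Karimireddy et al., 2019], which has been analyzed for uniformly bounded errors by Sahu et al. [2021] and for distributed AMSGrad by Li et al. [2022]. Lemma 3 is a vector form of the classical stability argument for sigma-delta quantization; see Daubechies and DeVore [2003].

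## 2 Layerwise and Dimensionwise Adaptive Method

**Notations:** The model has $h$ layers (written $\mathsf L$ in [S]), and $x^\ell$ is the part of $x\in\mathbb R^p$ in layer $\ell$. Norms are Euclidean. Squares, roots, quotients and maxima of vectors are coordinatewise. For client quantities, $\bar x_r=\frac1n\sum_i x_{r,i}$. The global model at the start of round $r$ is $\theta_r$ (written $\bar\theta_{r-1}$ in [S]). We abbreviate $\beta=\beta_1$ and set $z/\|z\|=0$ when $z=0$.

### 2.1 FED-LAMB with One Local Step

As in Theorem 1 of [S] and its proof, there is one local step per round, there is no weight decay, and all $n$ clients are averaged.

> **Algorithm 1: FED-LAMB**
>
> **Input:** $\theta_1$, $\beta\in[0,1)$, $\beta_2\in(0,1)$, $\epsilon>0$, a scaling function $\phi$, and deterministic rates $\alpha_r>0$.
>
> **Init:** $m_{0,i}=0$ and $v_{0,i}=\hat v_1=\epsilon\mathbf 1$.
>
> In round $r$, each client $i$ draws a stochastic gradient $g_{r,i}$ at $\theta_r$. Then:
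>
> 1. $m_{r,i}=\beta m_{r-1,i}+(1-\beta)g_{r,i}$ and $v_{r,i}=\beta_2v_{r-1,i}+(1-\beta_2)g_{r,i}^2$.
> 2. $z_{r,i}=D_rm_{r,i}$, where $D_r=\operatorname{diag}(\sqrt{\hat v_r}+\epsilon)^{-1}$.
> 3. $s_{r,i}^\ell=\phi(\|\theta_r^\ell\|)\,z_{r,i}^\ell/\|z_{r,i}^\ell\|$ for each layer $\ell$.
> 4. The server sets $\theta_{r+1}=\theta_r-\alpha_r\bar s_r$ and $\hat v_{r+1}=\max(\hat v_r,\bar v_r)$.

The pseudocode in [S] also has bias corrections, which its proof and its later version [Karimi et al., 2021] omit. They do not rescue the theorem; see Appendix A.2.

The vector $\hat v_r$ is nondecreasing in $r$ and is determined before round $r$. If all stochastic gradients have norm at most $M$, then

$$\epsilon\le\hat v_r\le V:=\max(\epsilon,M^2). \tag{2}$$

We use nothing else about it.

### 2.2 Layerwise Normalization with Error Feedback

With $M$ and $\phi_m$ as in H2 and H4 below, put $c=\phi_m/M$ and $P_r=c\sqrt\epsilon\,D_r$. Thus $0\prec P_r\preceq cI$.

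> **Algorithm 2: FED-LAMB with error feedback**
>
> Run Algorithm 1 with line 2 replaced by
> $$z_{r,i}=P_rm_{r,i}+e_{r-1,i},\qquad\text{where } e_{0,i}=0,\quad e_{r,i}=z_{r,i}-s_{r,i}.$$

Each client stores one more vector. Its steps are still normalized per layer, and communication is unchanged.

## 3 On the Convergence of FED-LAMB

### 3.1 Finite Time Analysis

We use the four assumptions of [S], with indices and conditioning made explicit. Clients sample independently given the past, and $\mathbb E_r$ denotes expectation given the rounds before $r$.

**H1.** *(Smoothness per layer)* If $\theta$ and $\vartheta$ differ only in layer $\ell$, then $\|\nabla f_i(\theta)-\nabla f_i(\vartheta)\|\le L_\ell\|\theta^\ell-\vartheta^\ell\|$.

**H2.** *(Unbiased and bounded gradient)* Whatever the query point, $\mathbb E_r g_{r,i}=\nabla f_i(\theta_r)$ and $\|g_{r,i}\|\le M$.

**H3.** *(Bounded variance)* Each coordinate of $g_{r,i}$ has conditional variance at most $\sigma^2$.

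**H4.** *(Bounded scale)* $0<\phi_m\le\phi\le\phi_M$.

By H2, each $f_i$ is $M$-Lipschitz. Changing one layer at a time in H1 gives

$$\|\nabla f_i(\theta)-\nabla f_i(\vartheta)\|\le\bar L\max_\ell\|\theta^\ell-\vartheta^\ell\|,\qquad \bar L:=\sum_\ell L_\ell. \tag{3}$$

Let $f^*=\inf f>-\infty$, $\Delta=f(\theta_1)-f^*$ and $A_k=\sum_{r=1}^R\alpha_r^k$. We measure stationarity by

$$S_R=\frac1R\sum_{r=1}^R\mathbb E\left\|\frac{\nabla f(\theta_r)}{\sqrt{\hat v_r}}\right\|^2,\qquad G_R=\frac1R\sum_{r=1}^R\mathbb E\|\nabla f(\theta_r)\|.$$

The first is the criterion of [S], up to a shift of the round index.

**Claim** (Theorem 1 of [S]). *Under H1–H4, Algorithm 1 with decreasing learning rates satisfies*

$$S_R\le\sqrt{\frac{M^2p}{n}}\frac{\Delta}{h\alpha_rR}+\frac{\phi_M}{R}\left[\frac{(1-\beta_2)\bar L\alpha_r^2M^2\phi_Mp}{\epsilon}+\frac{\sigma^2}{n}\sqrt{\frac{1-\beta_2}{M^2p}}\right]. \tag{4}$$

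The index $r$ on the right is left free in [S]. The Claim fails for every choice of it.

**Theorem 1** (Nonconvergence). *Fix $\beta,\beta_2,\epsilon$, any $\phi$ satisfying H4, and $a,b>0$. Let $p=h=1$, $f(\theta)=a\sqrt{b^2+\theta^2}$ and $\theta_1=b$. Consider either instance:*

*(a) Two clients with exact gradients, $f_1(\theta)=f(\theta)+a\theta$ and $f_2(\theta)=f(\theta)-a\theta$.*

*(b) Any number of clients with $f_i=f$ and*

$$g_{r,i}=-a+\big(a+f'(\theta_r)\big)\frac{X_{r,i}}q,\qquad q=\frac{\delta^2(1-\beta)}8,\qquad\delta=\frac{\phi_m}{4\phi_M},$$

*where the $X_{r,i}$ are independent Bernoulli variables of mean $q$.*

*Both instances satisfy H1–H3 with $\bar L=a/b$ and with $M,\sigma$ independent of $b$. For all learning rates and all $r,R$, Algorithm 1 has*

$$\mathbb P(\theta_r\ge b)\ge\frac12,\qquad G_R\ge\frac a{\sqrt8},\qquad S_R\ge\frac{a^2}{4V}.$$

*In particular, the Claim is false.*

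For the corrected statement, define

$$\zeta=\sup_\theta\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|,\qquad\rho=(\epsilon/V)^{1/4}.$$

H2 gives $\zeta\le2M$, so no assumption is being added.

**Theorem 2** (The unchanged method). *Under H1–H4, Algorithm 1 with nonincreasing learning rates satisfies $S_R\le(M/\epsilon)G_R$ and*

$$G_R\le\frac{\Delta}{\rho\phi_m\alpha_RR}+\frac{2\sqrt h\,\phi_M}{\rho\phi_m\alpha_RR}\left[\Big(\zeta+\sigma\sqrt{p(1-\beta)}\Big)A_1+\frac{M\alpha_1+\bar L\phi_MA_2}{1-\beta}\right]. \tag{5}$$

**Theorem 3** (Error feedback). *Assume H1–H4 and put $\Phi=\phi_M/(1-\beta)$. Algorithm 2 with nonincreasing learning rates and $c\bar L\alpha_1\le1/2$ satisfies*

$$S_R\le\frac{1+\sqrt\epsilon}{\epsilon\,\alpha_RR}\left[\frac{4(\Delta+2\alpha_1pM\Phi)}{c}+\frac{2c\bar Lp\sigma^2}{n}A_2+2\bar L^2\Phi^2A_3\right]. \tag{6}$$

### 3.2 Intermediary Lemmas

Theorem 2 rests on two facts. The first is that a normalized step descends when the momentum is close to the gradient.

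**Lemma 1.** *Let $D$ be a positive diagonal matrix with condition number at most $\rho^{-2}$. For all vectors $x,m$,*

$$\left\langle x,\frac{Dm}{\|Dm\|}\right\rangle\ge\rho\|x\|-2\|m-x\|.$$

The second is that each momentum follows its own client's gradient.

**Lemma 2.** *Under H1–H4, Algorithm 1 satisfies*

$$\mathbb E\|m_{r,i}-\nabla f_i(\theta_r)\|\le\beta^rM+\bar L\phi_M\sum_{k=1}^{r-1}\beta^{r-k}\alpha_k+\sigma\sqrt{p(1-\beta)}.$$

Theorem 3 needs only that the stored error stays bounded.

**Lemma 3.** *Under H2 and H4, Algorithm 2 satisfies $\|e_{r,i}^\ell\|\le\phi_M$ for all $r,i,\ell$.*

All proofs are in Appendix A.

### 3.3 Comparison with Earlier Bounds

**FED-LAMB bound in [S]:** Between its equations (16) and (21), [S] divides by the learning rate $\alpha$. The term accounting for gradients of the wrong sign, of order $\alpha\sigma$, nevertheless keeps its factor $\alpha$. After a correct division it would not vanish. The proof of Theorem 2 needs none of the sign events, auxiliary iterates or differences of normalizers used there.

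**Other versions of that bound:** The appendix of [S] restates (4) with three more terms. Two are $\mathcal O(\alpha_r)$ and the third is proportional to $\bar L$. In Theorem 1, a large $b$ makes the third smaller than $a^2/(4V)$, so this version is false too.

The main theorem of Karimi et al. [2021] divides the gradient by $\hat v_r^{1/4}$. With one local step and $\alpha=R^{-1/2}$, its right side tends to zero. On our examples its left side is at least $a^2/(4\sqrt V)$.

**Normalized momentum bounds:** For one client and one layer, the proof of Theorem 2 is essentially that of Cutkosky and Mehta [2020] and Fang et al. [2026]. We claim no simplification of their results.

Constant learning rates give the following rates.

**Corollary 1.** *Assume H1–H4.*

1. *Algorithm 1 with fixed $\beta$ and $\alpha=R^{-1/2}$ has $S_R=\mathcal O\big(R^{-1/2}+\zeta+\sigma\sqrt{p(1-\beta)}\big)$.*
2. *If $\zeta=0$, Algorithm 1 with $\alpha=R^{-3/4}$ and $\beta=1-R^{-1/2}$ has $G_R^2=\mathcal O(R^{-1/2})$.*
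3. *Algorithm 2 with $\alpha=\sqrt{n/(pR)}$ and $R\ge4c^2\bar L^2n/p$ has*
$$S_R=\mathcal O\left(\sqrt{\frac p{nR}}+\frac pR+\frac n{pR}\right),$$
*with a constant depending only on $\Delta,M,\sigma,\bar L,\phi_m,\phi_M,\beta,\epsilon$.*

**Homogeneous and heterogeneous data:** Instance (a) has $\zeta=a$ and $G_R=\zeta/\sqrt2$. Instance (b) has $\zeta=0$ and $\sigma=2a/\sqrt q$, so

$$G_R\ge\frac{\phi_m}{64\,\phi_M}\,\sigma\sqrt{1-\beta}$$

for every number of clients. Taking $a$ small gives $\rho=1$. Hence, in dimension one, both nonvanishing terms of (5) are sharp up to factors depending only on $\phi_M/\phi_m$.

**Dependence on the number of layers:** The rate advertised in [S] is $\sqrt p/(h\sqrt{nR})$. We do not recover the factor $1/h$, and such a bound cannot hold uniformly over architectures. Adding one-coordinate layers that the losses ignore sends $\sqrt p/h$ to zero, while $S_R\ge\|\nabla f(\theta_1)\|^2/(\epsilon R)$.

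## 4 Conclusion

The convergence theorem of [S] fails because local normalization biases the averaged step. Theorem 2 quantifies this bias for the original method. Theorem 3 removes it, at the price of a modified update, a known gradient bound and a cap on the learning rate. Both results concern one local step and no weight decay, as the original statement does. They neither explain nor contradict the empirical gains reported in [S].

## References

[S] Anonymous. Layerwise and dimensionwise local adaptive method. Manuscript.

X. Chen, X. Li, and P. Li. Toward communication efficient adaptive gradient method. *FODS*, 2020.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. arXiv:2002.03305, 2020.

I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics*, 158, 2003.

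Y. Fang, J. Demmel, and J. Lavaei. Why is normalization preferred? A worst-case complexity theory for stochastically preconditioned SGD under heavy-tailed noise. arXiv:2602.13413, 2026.

M. Faw, L. Rout, C. Caramanis, and S. Shakkottai. Beyond uniform smoothness: A stopped analysis of adaptive SGD. arXiv:2302.06570, 2023.

B. Karimi, P. Li, and X. Li. Layer-wise and dimension-wise locally adaptive federated learning. arXiv:2110.00532, 2021. A conference version appeared at UAI 2023; our comments concern the arXiv text.

S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. arXiv:1901.09847, 2019.

X. Li, B. Karimi, and P. Li. On distributed adaptive optimization with gradient compression. arXiv:2205.05632, 2022.

Y. Peng, Z. Tang, and W. Jia. The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381, 2026.

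A. N. Sahu, A. Dutta, A. M. Abdelmoniem, T. Banerjee, M. Canini, and P. Kalnis. Rethinking gradient sparsification as total error minimization. arXiv:2108.00951, 2021.

F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

Y. Takezawa, A. Koloskova, X. Jiang, and S. U. Stich. FedMuon: Federated learning with bias-corrected LMO-based optimization. arXiv:2509.26337, 2025.

H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

J. Yang, X. Li, I. Fatkhullin, and N. He. Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475, 2023.

Y. You et al. Large batch optimization for deep learning: Training BERT in 76 minutes. arXiv:1904.00962, 2019.

## A Theoretical Analysis

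### A.1 Intermediary Lemmas

*Proof of Lemma 1.* The case $m=0$ is clear. Otherwise put $u=Dm/\|Dm\|$, and let $d_-,d_+$ be the smallest and largest diagonal entries of $D$. Multiplying

$$\langle m,Dm\rangle\ge d_-\|m\|^2\qquad\text{and}\qquad\langle m,Dm\rangle\ge\|Dm\|^2/d_+$$

gives $\langle m,u\rangle\ge\rho\|m\|$. Since $\rho\le1$,

$$\langle x,u\rangle\ge\rho\|m\|-\|m-x\|\ge\rho\|x\|-2\|m-x\|.\qquad\square$$

*Proof of Lemma 2.* Fix $i$ and write $\nabla_k=\nabla f_i(\theta_k)$ and $\xi_k=g_{k,i}-\nabla_k$. Unrolling line 1 gives

$$m_{r,i}-\nabla_r=-\beta^r\nabla_1+\sum_{k=1}^{r-1}\beta^{r-k}(\nabla_k-\nabla_{k+1})+(1-\beta)\sum_{k=1}^r\beta^{r-k}\xi_k.$$

By H2, $\|\nabla_1\|\le M$. Each layer moves by at most $\alpha_k\phi_M$ in round $k$, so (3) gives $\|\nabla_k-\nabla_{k+1}\|\le\bar L\phi_M\alpha_k$. The $\xi_k$ are martingale differences, so the last term has second moment at most

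$$\frac{(1-\beta)^2p\sigma^2}{1-\beta^2}\le(1-\beta)p\sigma^2.$$

The triangle and Jensen inequalities finish the proof. $\square$

*Proof of Lemma 3.* We use induction, starting from $e_{0,i}=0$. Since $\|P_rm_{r,i}\|\le cM=\phi_m$, the bound at $r-1$ gives $\|z_{r,i}^\ell\|\le\phi_m+\phi_M$. If $z_{r,i}^\ell=0$, then $e_{r,i}^\ell=0$. Otherwise $s_{r,i}^\ell$ points along $z_{r,i}^\ell$, and

$$\|e_{r,i}^\ell\|=\Big|\|z_{r,i}^\ell\|-\phi(\|\theta_r^\ell\|)\Big|\le\phi_M.\qquad\square$$

### A.2 Proof of Theorem 1

We have $|f'|<a$ and $0<f''\le a/b$ everywhere, and $f'\ge a/\sqrt2$ on $[b,\infty)$. In one dimension, $s_{r,i}=\phi(|\theta_r|)\operatorname{sign}(m_{r,i})$.

**Instance (a).** H2 and H3 hold with $M=2a$ and any $\sigma>0$. Since $f_1'>0>f_2'$ everywhere, $m_{r,1}>0>m_{r,2}$ in every round. The two steps cancel, so $\theta_r=b$ for all $r$.

**Instance (b).** The gradient is unbiased, is bounded by $M=2a/q$, and has variance less than $\sigma^2=4a^2/q$. Put $t=\sqrt\beta$. Since $g_{r,i}\le-a+2aX_{r,i}/q$, the event $m_{r,i}\ge0$ implies

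$$\Big(\sum_{k=0}^{r-1}t^kX_{r-k,i}\Big)^2\ge\sum_{k=0}^{r-1}t^{2k}X_{r-k,i}\ge\frac q2\sum_{k=0}^{r-1}t^{2k}.$$

Markov's inequality, applied to $\sum_kt^kX_{r-k,i}$, gives

$$\mathbb P(m_{r,i}\ge0)^2\le2q\,\frac{(\sum_kt^k)^2}{\sum_kt^{2k}}=2q\,\frac{1+t}{1-t}\cdot\frac{1-t^r}{1+t^r}\le\frac{8q}{1-\beta}=\delta^2.$$

Let $I_r$ be the fraction of clients with $m_{r,i}\ge0$. Then $\mathbb EI_r\le\delta$ and

$$\theta_{r+1}-\theta_r\ge\alpha_r(\phi_m-2\phi_MI_r)=2\phi_M\alpha_r(2\delta-I_r).$$

Thus $\theta_r<b$ forces $\sum_{k<r}\alpha_kI_k>2\delta\sum_{k<r}\alpha_k$. By Markov's inequality again, this has probability at most $1/2$.

**Failure of (4).** In both instances, $f'(\theta_r)\ge a/\sqrt2$ with probability at least $1/2$. Together with (2), this gives the lower bounds on $G_R$ and $S_R$.

Now take the decreasing rates $\alpha_r=(R+r)^{-1/2}$. The right side of (4) is $\mathcal O(R^{-1/2})$ uniformly in $r\le R$, so (4) fails for large $R$. Shifting the round index does not help: the lower bound holds in every round, and one step changes $\Delta$ by at most $M\phi_M\alpha_1$. $\square$

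*Remark.* Instance (a) uses only that each momentum has the sign of its client's gradients and that the second moments stay bounded. It therefore also covers momentum that is reset each round, and local second moments in place of $\hat v_r$ in $S_R$. It covers the bias corrections of [S] as well. If those are written back into the moment buffers, take $\beta_2<1/2$ to keep the second moments bounded.

### A.3 Proof of Theorem 2

The bound $S_R\le(M/\epsilon)G_R$ follows from (2) and $\|\nabla f\|\le M$.

By (2), each layer block of $D_r$ has condition number at most $\sqrt{V/\epsilon}=\rho^{-2}$. Apply Lemma 1 in each layer, then use H4 and $\|x\|\le\sum_\ell\|x^\ell\|\le\sqrt h\|x\|$:

$$\langle\nabla f(\theta_r),s_{r,i}\rangle\ge\rho\phi_m\|\nabla f(\theta_r)\|-2\sqrt h\,\phi_M\|m_{r,i}-\nabla f(\theta_r)\|.$$

The global step has norm at most $\alpha_r\phi_M$ in each layer and $\sqrt h\,\alpha_r\phi_M$ in total. By (3), the first-order Taylor remainder of $f$ along it is at most $\frac12\sqrt h\,\bar L\phi_M^2\alpha_r^2$. Hence

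$$\rho\phi_m\alpha_r\|\nabla f(\theta_r)\|\le f(\theta_r)-f(\theta_{r+1})+2\sqrt h\,\phi_M\alpha_r\left[\zeta+\frac1n\sum_i\|m_{r,i}-\nabla f_i(\theta_r)\|+\frac{\bar L\phi_M\alpha_r}4\right].$$

Take expectations, insert Lemma 2 and sum over $r\le R$. The left side is at least $\rho\phi_m\alpha_RR\,G_R$, and the function values telescope to at most $\Delta$. Because the rates are nonincreasing,

$$\sum_r\alpha_r\beta^r\le\frac{\alpha_1}{1-\beta},\qquad\sum_r\alpha_r\sum_{k<r}\beta^{r-k}\alpha_k+\frac{A_2}4\le\Big(\frac\beta{1-\beta}+\frac14\Big)A_2\le\frac{A_2}{1-\beta}.$$

This proves (5). $\square$

### A.4 Proof of Theorem 3

We combine the usual shifts of the iterate for error feedback and for momentum. The shifted iterate takes preconditioned stochastic gradient steps, up to a summable error.

**The shift.** Put $B=\beta/(1-\beta)$, $P_0=P_1$, $\alpha_{R+1}=\alpha_R$, and

$$w_r=\bar e_r+BP_r\bar m_r,\qquad y_r=\theta_r-\alpha_rw_{r-1}.$$

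Then $y_1=\theta_1$, and Lemma 3 gives $\|w_r^\ell\|\le\phi_M+B\phi_m\le\Phi$. The identities

$$\bar s_r=P_r\bar m_r+\bar e_{r-1}-\bar e_r,\qquad(1+B)\bar m_r=B\bar m_{r-1}+\bar g_r$$

yield

$$y_{r+1}=y_r-\alpha_rP_r\bar g_r+\chi_r,\qquad\chi_r=\alpha_rB(P_{r-1}-P_r)\bar m_{r-1}+(\alpha_r-\alpha_{r+1})w_r.$$

The diagonal matrices $P_r$ are nonincreasing, so $\sum_r\|P_{r-1}-P_r\|_{\rm op}\le\operatorname{tr}P_1\le pc$. Therefore

$$\sum_{r=1}^R\|\chi_r\|\le\alpha_1Bp\phi_m+\alpha_1\sqrt h\,\Phi\le2\alpha_1p\Phi. \tag{7}$$

**Descent.** Since $f$ is $M$-Lipschitz and $\bar L$-smooth,

$$f(y_{r+1})\le f(y_r)-\alpha_r\langle\nabla f(y_r),P_r\bar g_r\rangle+\frac{\bar L\alpha_r^2}2\|P_r\bar g_r\|^2+M\|\chi_r\|.$$

Let $Q_r=\langle\nabla f(\theta_r),P_r\nabla f(\theta_r)\rangle$. Both $y_r$ and $P_r$ are determined before round $r$, and (3) gives $\|\nabla f(y_r)-\nabla f(\theta_r)\|\le\bar L\alpha_r\Phi$. Apply $2\langle x,x'\rangle\ge\|x'\|^2-\|x-x'\|^2$ in the inner product defined by $P_r$ to get

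$$\mathbb E_r\langle\nabla f(y_r),P_r\bar g_r\rangle\ge\tfrac12Q_r-\tfrac12c\bar L^2\alpha_r^2\Phi^2.$$

Independence of the clients and H3 give

$$\mathbb E_r\|P_r\bar g_r\|^2\le cQ_r+\frac{c^2p\sigma^2}n.$$

As $c\bar L\alpha_r\le1/2$, the last three displays imply

$$\frac{\alpha_r}4\mathbb EQ_r\le\mathbb E\big[f(y_r)-f(y_{r+1})+M\|\chi_r\|\big]+\frac{c^2\bar Lp\sigma^2}{2n}\alpha_r^2+\frac{c\bar L^2\Phi^2}2\alpha_r^3.$$

Summing and using (7),

$$\alpha_R\sum_{r=1}^R\mathbb EQ_r\le4(\Delta+2\alpha_1pM\Phi)+\frac{2c^2\bar Lp\sigma^2}nA_2+2c\bar L^2\Phi^2A_3.$$

Finally, $\sqrt\epsilon(\sqrt v+\epsilon)\le(1+\sqrt\epsilon)v$ for every $v\ge\epsilon$. Hence $\|\nabla f(\theta_r)/\sqrt{\hat v_r}\|^2\le(1+\sqrt\epsilon)Q_r/(c\epsilon)$, which proves (6). $\square$

### A.5 Proof of Corollary 1

For a constant rate, $A_k=R\alpha^k$. The bounds (5) and (6) become, respectively,

$$G_R=\mathcal O\left(\frac1{\alpha R}+\zeta+\sigma\sqrt{p(1-\beta)}+\frac{R^{-1}+\alpha}{1-\beta}\right),\qquad S_R=\mathcal O\left(\frac1{\alpha R}+\frac pR+\frac{p\alpha}n+\alpha^2\right).$$

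The constant in the first bound does not depend on $\beta$. Substitute the stated parameters, using $S_R\le(M/\epsilon)G_R$ for item 1. In item 3, the condition on $R$ is exactly $c\bar L\alpha\le1/2$. $\square$
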